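\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bin}{\mathrm{BinSketch}}
\newcommand{\pad}{\mathrm{PadSketch}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{obs}[theorem]{Observation}

\begin{document}
\title{Optimal Sketch Length for Inner Products of Sparse Binary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large collections of sparse binary vectors are often compared through short
sketches. For vectors with at most $\psi$ ones, the $\bin$ algorithm of Pratap,
Bera and Revanuru estimates inner products to within $O(\sqrt\psi)$ from
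$O(\psi^{3/2})$ bits. Other work determines the best length up to constant
factors in some ranges of accuracy. We determine it up to $o(1)$ bits per
non-zero entry. For mean square error $\sigma^2$ with
$2^{-\psi}\le\sigma^2=o(\psi)$, in high dimension,
\[ \psi\log_2(\psi/\sigma^2)+(1.184\ldots+o(1))\,\psi \]
bits are necessary and sufficient. The optimal sketch adds about $25\%$ false
ones to a $\bin$, which makes it shorter than an optimally compressed set of
fingerprints of the same accuracy. The lower bound holds for all sketches and
all estimators. The same constant governs exact inner products and set
disjointness with small failure probability.
\end{abstract}

\section{Introduction}
Documents, purchase histories and neighbourhoods in a network are naturally
stored as binary vectors with very many coordinates and few ones. Search and
clustering on such data rest on inner products, which together with the weights
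of the vectors determine their Hamming distance and their Jaccard and cosine
similarities. When each vector is replaced by a sketch, the sketch length sets
the memory needed for the whole collection, so its constants matter.

Pratap, Bera and Revanuru~\cite{PBR} hash the coordinates into buckets and keep
the OR of each bucket. Their main theorem says that, for vectors with at most
$\psi$ ones, $\psi\sqrt{(\psi/2)\ln(2/\rho)}$ buckets give additive error
$O(\sqrt{\psi\ln(6/\rho)})$ with probability $1-\rho$. They ask for a tighter
error bound and for a lower bound on the size of any sketch. This paper gives
upper and lower bounds on the mean square error whose ratio tends to one as the
number of bits per non-zero entry grows.

\subsection{Our Contribution}
A \emph{sketching scheme} of length $N$ consists of a randomized map from
$\psi$-sparse vectors $a\in\{0,1\}^d$ to strings $a_s\in\{0,1\}^N$, and an
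estimator of $\ip{a,b}$ that sees $a_s$ and $b_s$. As in~\cite{PBR}, the
randomness is shared and is not counted in $N$. The \emph{mean square error}
(MSE) of a scheme is its expected squared error on the worst pair $a,b$. In
outline, our scheme is the following.

\textbf{PadSketch.} Compute a $\bin$ of $a$ with $M$ buckets. Scan a shared list
of random $K$-subsets of the buckets, where $K\approx1.255\,\psi$, and store the
position of the first subset that covers all occupied buckets.

Let $\kappa_*=0.7968\ldots$ be the positive root of $1-\kappa=e^{-2\kappa}$, and put
\[ \gamma=\frac{e^{2\kappa_*-1}}{\kappa_*}=2.272\ldots,\qquad
   \log_2\gamma=1.184\ldots \]

\begin{theorem}[Estimation of inner product]\label{thm:main}
Let $\sigma^2\ge2^{-\psi}$. The following hold as
$\min\{\psi,\psi/\sigma^2\}\to\infty$.
\begin{enumerate}
\item[(a)] For every $d$, $\pad$ has MSE at most $\sigma^2$ with
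\[ N=\psi\big(\log_2(\gamma\psi/\sigma^2)+o(1)\big). \]
For every $\rho\in(0,1)$, the same sketch has error
$O\big(\sigma\sqrt{\ln(2/\rho)}+\ln(2/\rho)\big)$ with probability at least $1-\rho$.
\item[(b)] If $d\ge\psi^3/\sigma^2$, every sketching scheme with MSE at most
$\sigma^2$ has
\[ N\ge\psi\big(\log_2(\gamma\psi/\sigma^2)-o(1)\big). \]
\end{enumerate}
\end{theorem}

Equivalently, in this range the least MSE attainable with $N$ bits is
$(\gamma+o(1))\,\psi\,2^{-N/\psi}$. Our estimate always lies in $[0,\psi]$.
Taking $\sigma^2$ to be a small constant times $\psi$ therefore gives the
accuracy of~\cite{PBR} with $O(\psi)$ bits, for all $\rho$ at once. With
$\psi^{3/2}$ bits the MSE is $2^{-\Omega(\sqrt\psi)}$.

\begin{theorem}[Exact inner product]\label{thm:exact}
Let $\psi\to\infty$, $2^{-\psi}\le\rho=o(1/\ln\psi)$ and $d\ge\psi^3/\rho$. The
least length of a scheme that returns $\ip{a,b}$ exactly with probability at
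least $1-\rho$ is
\[ \psi\big(\log_2(\gamma\psi/\rho)+o(1)\big). \]
The same length is needed just to decide whether $\ip{a,b}=0$.
\end{theorem}

Scanning the list takes exponential time. Proposition~\ref{prop:fast} gives a
variant that spends an extra $\eps\psi$ bits in expectation and, for fixed $\eps$,
encodes in expected time $\tilde O(\psi)\cdot\mathrm{poly}(\psi/\sigma^2)$.

\subsection{Related work}
The $b$-bit MinHash of Li and K\"onig~\cite{LK} has MSE $O(\psi^2/N)$, so error
$O(\sqrt\psi)$ from $O(\psi)$ bits was already known. Pagh, St\"ockel and
Woodruff~\cite{PSW} proved that, for short summaries of two sets, its variance
is optimal up to a constant factor. Recent sampling sketches~\cite{Bessa,Daliri}
extend such guarantees to real vectors. Their variance bounds are inversely
proportional to the number of samples.

For higher accuracy, the standard method is to store the set of fingerprints of
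the ones~\cite{Carter}. This is a losslessly compressed $\bin$, or a compressed
Bloom filter~\cite{Mitz} with one hash function. It corresponds to the case
$K=\psi$ of our analysis, with $e$ in place of $\gamma$. For exact answers, the
order $\psi\log\psi$ is optimal by the one-way lower bounds for sparse
disjointness~\cite{BGMW,DKS,ST}. We know of no earlier result that determines
the linear term when both vectors are sketched, or that improves on the linear
term of fingerprinting. Table~\ref{tab} compares the bounds. For dense Gaussian
vectors, the optimal rate--distortion trade-off for inner products was found by
Ordentlich and Polyanskiy~\cite{OP}.

\begin{table}[t]
\centering
\caption{Sketch length for MSE $\sigma^2=o(\psi)$, omitting $o(\psi)$ terms.}
\label{tab}
\begin{tabular}{|l|l|}\hline
Method & Bits per vector\\\hline
$b$-bit MinHash~\cite{LK} & $O(\psi^2/\sigma^2)$\\
Compressed fingerprints & $\psi\log_2(\psi/\sigma^2)+1.442\ldots\psi$\\
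$\pad$ & $\psi\log_2(\psi/\sigma^2)+1.184\ldots\psi$\\
Lower bound for all schemes & $\psi\log_2(\psi/\sigma^2)+1.184\ldots\psi$\\\hline
\end{tabular}
\end{table}

Our construction has two known ingredients. Naming the first superset in a shared
random list is due to H{\aa}stad and Wigderson~\cite{HW}, and was used with sparse
supersets by Sa\u{g}lam and Tardos~\cite{ST}. The formula for the estimate is that
of~\cite{PBR,BM}, applied to the padded sets. The new points are that padding
improves the trade-off and that no scheme improves it further.

\paragraph*{Connection with filters}
A static membership filter with false positive rate $\eps\to0$ takes
$\psi\log_2(1/\eps)+o(\psi)$ bits~\cite{Carter}. So if $b$ is available in full,
disjointness can be decided from $\psi\log_2(\psi/\rho)+o(\psi)$ bits about $a$.
Theorem~\ref{thm:exact} shows that sketching both vectors costs more. Kuszmaul,
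Liang and Zhou~\cite{KLZ} proved that \emph{dynamic} filters need an extra
$\log_2e$ bits per key. They reveal keys one at a time and use updates to shrink
the set of candidates for the next key. Lemma~\ref{lem:excl} uses the same
accounting. A sketch supports neither updates nor membership queries, so we must
derive the shrinking from the estimator alone.

\subsection{Applicability of our results}
\paragraph*{Ranking and deduplication}
For a collection of $m$ vectors, Theorem~\ref{thm:exact} with $\rho/m^2$ in place
of $\rho$ gives all pairwise similarities exactly with probability $1-\rho$, and
hence all rankings.

\paragraph*{Categorical data}
After one-hot encoding, the inner product of two records counts the features on
which they agree. Our upper bounds thus apply to records with at most $\psi$
features present.

\section{Background}
\begin{center}\small
\begin{tabular}{|c|l|}\hline
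\multicolumn{2}{|c|}{\bf Notations}\\\hline
$d,\ \psi,\ N$ & dimension, sparsity bound, sketch length\\\hline
$|a|$ & number of ones in $a$\\\hline
$I,\ \KL$ & mutual information, relative entropy (nats)\\\hline
$h$ & binary entropy function (nats)\\\hline
$\E_x$ & average over a uniform $x\in[d]$\\\hline
\end{tabular}
\end{center}
We identify a binary vector with its support. Both bounds involve the function
\[ g(\kappa)=\int_0^1\ln\frac1{1-\kappa y}\,dy
           =1+\frac{1-\kappa}{\kappa}\ln(1-\kappa). \]
It is continuous and increasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$.

\begin{obs}\label{obs:min}
On $(0,1]$, the function $\ln(1/\kappa)+g(\kappa)$ has minimum $\ln\gamma$,
attained at $\kappa_*$.
\end{obs}
Indeed, its derivative is $(-\ln(1-\kappa)-2\kappa)/\kappa^2$, which is negative
before $\kappa_*$ and positive after it.

\paragraph{Bernstein's inequality}
Suppose a martingale has increments of absolute value at most $1$ whose
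conditional variances sum to at most $V$. Then it deviates from its mean by at
least $y$ with probability at most $2\exp(-y^2/(2V+2y/3))$~\cite{Freedman}. A
hypergeometric variable with mean at most $V$ obeys the same bound and has
variance at most $V$~\cite{Hoeffding}.

\paragraph{Information inequalities}
For distributions $P,Q$, an event $\mathcal E$ and a function $F$,
\begin{align}
\KL(P\|Q)&\ge P(\mathcal E)\ln\tfrac1{Q(\mathcal E)}-h(P(\mathcal E)),\label{eq:event}\\
\E_PF&\le\KL(P\|Q)+\ln\E_Qe^F.\label{eq:dv}
\end{align}
These follow from data processing and the variational formula for relative
entropy~\cite{BLM}. If $X_1,\dots,X_n$ are independent, then
$\sum_iI(X_i;Z)\le I(X;Z)$ for every $Z$.

\paragraph{Symmetrization and contraction~\cite{LT}}
For independent random vectors $\phi_j$, independent uniform signs $\epsilon_j$
and a compact set $\mathcal K$,
\begin{multline}\label{eq:sym}
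\E\max_{z\in\mathcal K}\sum_j|\ip{z,\phi_j}|\le
\max_{z\in\mathcal K}\sum_j\E|\ip{z,\phi_j}|\\
+2\,\E\max_{z\in\mathcal K}\sum_j\epsilon_j\ip{z,\phi_j}.
\end{multline}

\section{Analysis of $\pad$}
Fix integers $K,M$ with $\psi\le K\le M/4$, and write
\[ f=\frac KM,\quad\lambda=\frac{K^2}M,\quad\nu=1-\frac1M,\quad
   p=\frac{\binom K\psi}{\binom M\psi}. \]

\begin{definition}[$\pad$]
Let $\pi:[d]\to[M]$ be a uniformly random map, and let $F_1,F_2,\dots$ be
independent uniform $K$-subsets of $[M]$. Let $F_a$ be the first of them that
contains $\pi(a)$. The sketch of $a$ consists of $|a|$ and the position of $F_a$
in the list. If this position exceeds $\lceil(\psi+\ln M)/p\rceil$, the sketch is
a failure symbol.
\end{definition}

Each $F_i$ contains $\pi(a)$ with probability at least $p$. So a sketch fails with
probability at most $e^{-\psi}/M$.

\subsection{Inner-product similarity}
\begin{algorithm}
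\caption{$\pad$ estimation of $\ip{a,b}$}\label{alg}
\textbf{Input:} the sketches of $a$ and $b$
\begin{algorithmic}[1]
\State If either sketch has failed, \Return $0$
\State If $F_a=F_b$, \Return $\min\{|a|,|b|\}$
\State Compute $C=|F_a\cap F_b|$
\State \Return the point $\hat t$ of $[0,\psi]$ nearest to
\[ \frac1{\ln\nu}\,\ln\frac{(M-K)^2}{M(M-2K+C)} \]
\end{algorithmic}
\end{algorithm}

We first analyse lines 3 and 4 in an \emph{ideal experiment}. In it, given $\pi$,
the sets $F_a$ and $F_b$ are independent uniform $K$-supersets of $\pi(a)$ and
$\pi(b)$. Write $t=\ip{a,b}$.

\begin{lemma}\label{lem:ideal}
In the ideal experiment, $\E(\hat t-t)^2\le(1+O(f))\lambda$ and
$\Pr[C\ne t]\le\lambda$. With probability at least $1-\rho$,
$|\hat t-t|=O(\sqrt{\lambda\ln(2/\rho)}+\ln(2/\rho))$.
\end{lemma}
\begin{proof}
Condition on the restriction of $\pi$ to $a\cap b$. Let $J=\pi(a\cap b)$ and
$\tau=|J|$. The sets $F_a\setminus J$ and $F_b\setminus J$ are independent, and by
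symmetry each is a uniform $(K-\tau)$-subset of $[M]\setminus J$. So $C-\tau$ is
hypergeometric with mean
\[ \mu(\tau)=\frac{(K-\tau)^2}{M-\tau}\le f(K-\tau)\le\lambda. \]
Put $G(x)=x+\mu(x)=\frac{(M-K)^2}{M-x}-(M-2K)$. On $[0,K]$ we have
$(1-f)^2\le G'\le1$, and hence $|\mu'|\le2f$.

Now hash the $t$ common elements one at a time. The $i$th increment of the Doob
martingale of $\tau$ is $\nu^{t-i}$ times the centred indicator that element $i$
lands in an empty bucket. Its conditional variance is at most $(i-1)/M$, so these
variances sum to at most $t^2/(2M)$. The mean is $\bar\tau=M(1-\nu^t)$, and
counting colliding pairs gives $t-\bar\tau\le t^2/(2M)$. Note also that
\begin{equation}\label{eq:worst}
\mu(t)+\frac{t^2}{2M}\le\frac{K(K-t)+t^2/2}M\le\lambda .
\end{equation}

Line 4 inverts the function $y\mapsto G(M(1-\nu^y))$, whose derivative is at least
$(1-f)^2$ for $y\ge0$. Therefore
\[ (1-f)^2|\hat t-t|\le\big|(C-G(\tau))+(G(\tau)-G(\bar\tau))\big|. \]
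The first summand has mean zero given $\tau$, and the second is at most
$|\tau-\bar\tau|$ in absolute value. So the right side has second moment at most
\[ \E\mu(\tau)+\Var\,\tau\le\mu(t)+2f(t-\bar\tau)+\frac{t^2}{2M}\le(1+f)\lambda. \]
Bernstein's inequality for $C-G(\tau)$ and for $\tau-\bar\tau$ gives the tail
bound. Finally, $\Pr[C\ne t]\le\Pr[\tau\ne t]+\mu(t)\le\lambda$ by~\eqref{eq:worst}.
\end{proof}

The next lemma shows that using one list for all vectors costs little.

\begin{lemma}\label{lem:real}
Algorithm~\ref{alg} has MSE at most $(1+O(f+1/\psi))\lambda$ and satisfies the
tail bound of Lemma~\ref{lem:ideal}. If line 4 returns $C$ instead, the answer is
wrong with probability at most $(1+O(f+1/\psi))\lambda$.
\end{lemma}
\begin{proof}
First ignore failures. Fix $\pi$, and let $\mathcal A,\mathcal B$ be the families
of $K$-supersets of $\pi(a),\pi(b)$. If $\pi(a)=\pi(b)$ then $F_a=F_b$. Otherwise
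some bucket lies in just one of the two images, which gives
$|\mathcal A\cap\mathcal B|\le f|\mathcal A\cup\mathcal B|$. Take distinct
$F\in\mathcal A$ and $F'\in\mathcal B$. Considering which of them is selected
first, we get
\[ \Pr[F_a=F,F_b=F']\le
\frac{|\mathcal A|^{-1}+|\mathcal B|^{-1}}{|\mathcal A\cup\mathcal B|}
\le\frac{1+f}{|\mathcal A||\mathcal B|}. \]
So every outcome with $F_a\ne F_b$ is at most $1+f$ times as likely as in the
ideal experiment.

If $F_a=F_b$, the error is $j=\min\{|a\setminus b|,|b\setminus a|\}$. This event
has probability at most $f^j$, because $F_a$ is independent of the restriction of
$\pi$ to $b\setminus a$. It adds at most $j^2f^j\le f=\lambda/K$ to the MSE or to
the probability of a wrong answer. It also respects the tail bound, since
$f^j\le4^{-j}$.

Failures have probability at most $2e^{-\psi}/M$ and cause error at most $\psi$.
They add at most $2e^{-\psi}\lambda$ to either quantity. For $\rho\ge4e^{-\psi}$
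their probability is at most $\rho/8$. For smaller $\rho$ the tail bound is
trivial, as $\psi\le\ln(4/\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The length is $\log_2(1/p)+O(\log\psi+\log\log M)$. Comparing a sum with an
integral,
\[ \ln\frac1p\le\sum_{i=0}^{\psi-1}\ln\frac M{K-i}
   \le\psi\Big(\ln\frac MK+g(\psi/K)\Big). \]
Take $K=\lceil\psi/\kappa_*\rceil$ and $M=\lceil(1+\eps)K^2/\sigma^2\rceil$, where
$\eps$ is a large constant times $(\sigma^2+1)/\psi$. Lemma~\ref{lem:real} gives
both error bounds. We have $\log\log M=O(\log\psi)$ and
$\ln(M/K)=\ln(\psi/\sigma^2)+\ln(1/\kappa_*)+o(1)$. Observation~\ref{obs:min} now
gives the length.
\end{proof}

The same parameters with $\sigma^2=\rho$ prove the upper bound in
Theorem~\ref{thm:exact}. The encoder can also be made faster, as we prove in
Appendix~\ref{app:fast}.

\begin{prop}\label{prop:fast}
Fix $\eps>0$, and let $\psi/\sigma^2\to\infty$ with $\log(\psi/\sigma^2)=o(\psi)$.
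An encoder with private coins and random access to the shared randomness attains
MSE $\sigma^2$ with expected length at most
$\psi(\log_2(\gamma\psi/\sigma^2)+\eps)$, in expected time
$\tilde O(\psi)(\psi/\sigma^2)^{O_\eps(1)}$.
\end{prop}

\subsection{Hamming distance, Jaccard and cosine similarity}
The Hamming distance is $|a|+|b|-2t$, and storing the weights costs $O(\log\psi)$
bits. So both parts of Theorem~\ref{thm:main} hold for Hamming distance with
$4\gamma$ in place of $\gamma$. For non-zero vectors, clip the estimate of $t$ to
$[0,\min\{|a|,|b|\}]$ and substitute it in $t/(|a|+|b|-t)$ and $t/\sqrt{|a||b|}$.
An error $\Delta$ in $t$ then causes an error of at most $2\Delta/\max\{|a|,|b|\}$
in the Jaccard similarity and $\Delta/\sqrt{|a||b|}$ in the cosine similarity.

\section{Analysis of arbitrary sketches}
We now prove the lower bounds. From any accurate estimator we extract an
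approximate membership test for the first vector. Write its false positive rate as
$\kappa\sigma^2/\psi$. The test forces the first sketch to spend
$\ln(\psi/\sigma^2)+\ln(1/\kappa)$ nats on each element separately. The same test
also shows that the \emph{second} sketch predicts a fraction $\kappa$ of a certain
high-dimensional sum. This makes its elements dependent given the sketch, at a
further cost of $g(\kappa)$ nats each. Exchanging the two vectors and adding gives
the function in Observation~\ref{obs:min}.

All limits below are taken along an arbitrary sequence of instances with
$n\to\infty$. We call $(X,S)$ a \emph{sketched sample} if $X=(X_1,\dots,X_n)$ is
uniform on $[d]^n$, the variable $S$ takes finitely many values, and the law of
$(X,S)$ is unchanged by permuting the $X_i$.

\subsection{The cost of predicting a sum}
We need a bound on sums whose coefficients may depend on the summands. Its proof
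is in Appendix~\ref{app:orth}.

\begin{lemma}\label{lem:orth}
Let $\phi_1,\dots,\phi_n$ be i.i.d.\ finitely supported vectors in a Euclidean
space. Suppose $\E\|\phi_1\|^2\le r$ and $\E\ip{\phi_1,z}^2\le\theta\|z\|^2$ for all
$z$. Then there is a random variable $\Xi\ge0$ with
$\E\Xi\le16n^2\theta+24\sqrt{n^3\theta r}$ such that, for all $\alpha\in[-1,1]^n$,
\[ \Big\|\sum_i\alpha_i\phi_i\Big\|^2\le\sum_i\alpha_i^2\|\phi_i\|^2+\Xi. \]
\end{lemma}

For the rest of this subsection, $(X,S)$ is a sketched sample with $I(X;S)\le nR$.
We are also given vectors $u_x$, $x\in[d]$, in the unit ball of a Euclidean space,
and $\eta>0$, such that
\begin{equation}\label{eq:spread}
\E_x\ip{u_x,z}^2\le\frac\eta n\|z\|^2\ \text{ for all }z,\qquad
(R+1)\eta^{1/4}\to0.
\end{equation}
Put $\delta=\eta^{1/4}$, and call $x,y$ \emph{adjacent} if $|\ip{u_x,u_y}|>\delta$.
As is usual in Bayesian arguments, let $X'$ be a second copy of $X$, drawn
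independently from its conditional law given $S$. For $\alpha,\beta\in\{0,1\}^n$
write
\[ U'_\alpha=\sum_i\alpha_iu_{X'_i},\qquad U_\beta=\sum_j\beta_ju_{X_j}. \]
By Lemma~\ref{lem:orth}, for any random $\beta$,
\begin{equation}\label{eq:norm}
\E\|U_\beta\|^2\le\E|\beta|+O(n\sqrt\eta),
\end{equation}
and likewise for $U'_\alpha$.

The next lemma says that non-adjacent pairs contribute little, even when they are
selected after seeing both samples. Its proof is in Appendix~\ref{app:far}.

\begin{lemma}\label{lem:far}
Let $\alpha,\beta\in\{0,1\}^n$ be functions of $(X,X')$ such that
$\alpha_i\beta_j=0$ whenever $X'_i$ and $X_j$ are adjacent. Then
$\E|\ip{U'_\alpha,U_\beta}|=o(n)$.
\end{lemma}

\begin{lemma}\label{lem:excl}
If $\kappa\in[0,1]$ and $\E\big\|\E[U_{\one}\mid S]\big\|^2\ge\kappa n$, then
\[ \tfrac1nI(X;S)\ge I(X_1;S)+g(\kappa)-o(1). \]
\end{lemma}
\begin{proof}
Let $\alpha_i$ indicate that $X'_i$ is adjacent to no $X_j$, and let $\beta_j$
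indicate that $X_j$ is adjacent to no $X'_i$. By symmetry these indicators have a
common mean, which we call $1-q$. We have $\kappa n\le\E\ip{U'_{\one},U_{\one}}$ and
\[ \ip{U'_{\one},U_{\one}}=\ip{U'_{\one-\alpha},U_{\one-\beta}}
   +\ip{U'_\alpha,U_{\one}}+\ip{U'_{\one-\alpha},U_\beta}. \]
The first term has expectation at most $qn+o(n)$, by~\eqref{eq:norm} and
Cauchy--Schwarz. Lemma~\ref{lem:far} applies to the other two. Hence
$q\ge\kappa-o(1)$.

Since the $X_i$ are independent, the chain rule gives
\[ I(X;S)=nI(X_1;S)+\sum_{k=0}^{n-1}I(X_{k+1};X_{\le k}\mid S). \]
The $k$th summand is the relative entropy of the law of $(S,X_{\le k},X_{k+1})$
with respect to that of $(S,X_{\le k},X'_1)$. Consider the event that the last
point is adjacent to none of $X_1,\dots,X_k$. Under the first law it has
probability at least $1-\eta/\delta^2=1-\sqrt\eta$, by~\eqref{eq:spread} and a
union bound. Under the second it has probability at most $1-qk/n$. To see this,
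note that randomly permuting $X$ preserves the law of $(X,X'_1)$, and moves a given
neighbour of $X'_1$ into the first $k$ places with probability $k/n$.

By~\eqref{eq:event}, the $k$th summand is therefore at least
\[ (1-\sqrt\eta)\ln\frac1{1-qk/n}-h(\sqrt\eta). \]
Comparison with an integral gives
$\sum_{k<n}\ln\frac1{1-qk/n}\ge ng(q)-1-\ln n$. The lemma follows because $g$ is
bounded, increasing and uniformly continuous.
\end{proof}

\subsection{From an estimator to two tests}
Let $(X,S)$ and $(Y,S')$ be independent sketched samples, and let $T$ be a real
function of $(S,S')$. Define
\begin{align*}
w_x(S)&=\E[T\mid S,Y_1=x]-\E[T\mid S],\\
w'_x(S')&=\E[T\mid S',X_1=x]-\E[T\mid S'].
\end{align*}
Thus $w_x$ measures the effect on $T$ of placing $x$ in the second sample. If $T$
counts common elements, this effect should be close to $1$ when $x$ belongs to the
first sample.

\begin{lemma}\label{lem:core}
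Suppose that $S$ and $S'$ each take at most $e^{nR}$ values, that $\Var\,T\le ns$,
and that
\[ \E(w_{X_1}(S)-1)^2\le D,\qquad\E(w'_{Y_1}(S')-1)^2\le D. \]
If $s\to0$ and $D\ln(1/s)\to0$, then $R\ge\ln(\gamma/s)-o(1)$.
\end{lemma}
\begin{proof}
We may assume $R\le2\ln(1/s)$. Regard $w_x$ as a vector in the space $\mathcal H$
of real functions of $S$, with $\|z\|^2=\E z(S)^2$. Given $S$, the $Y_j$ are
independent. So the variables $w_{Y_j}(S)$ are the projections of $T-\E T$ on $n$
mutually orthogonal subspaces, and
\begin{equation}\label{eq:w}
\E_x\|w_x\|^2\le s.
\end{equation}

\emph{Step 1: removing the large singular values.}
Take a singular value decomposition
$w_x=\sum_k\sqrt{\theta_k}\,\varphi_k(x)z_k$. Here the $\varphi_k$ are orthonormal
under $\E_x$, the $z_k$ are orthonormal in $\mathcal H$, and $\sum_k\theta_k\le s$.
Let $v_x$ be the sum of the terms with $\theta_k\le s^{3/2}/n$. There are
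$r\le n/\sqrt s$ other indices. Over those indices, form the vectors
$\phi(x)=(\varphi_k(x))_k$ and $\chi(S)=(\sqrt{\theta_k}z_k(S))_k$ in $\mathbb R^r$.
Then $w_x(S)-v_x(S)=\ip{\phi(x),\chi(S)}$ and $\E\|\chi(S)\|^2\le s$. By symmetry,
Cauchy--Schwarz and Lemma~\ref{lem:orth} with $\theta=1$,
\begin{align*}
&\E|w_{X_1}(S)-v_{X_1}(S)|\\
&\quad=\frac1n\E\max_{\alpha\in[-1,1]^n}
 \Big\langle\sum_i\alpha_i\phi(X_i),\chi(S)\Big\rangle\\
&\quad\le\frac{\sqrt s}n\big(nr+16n^2+24\sqrt{n^3r}\big)^{1/2}=O(s^{1/4}).
\end{align*}
Put $\eps=((D+s^{1/4})\ln(1/s))^{1/3}$, which tends to zero. By the inequalities of
Chebyshev and Markov,
\[ \eps':=\Pr[v_{X_1}(S)<1-\eps]\le4D/\eps^2+O(s^{1/4}/\eps). \]
In particular, $\eps'\ln(1/s)\to0$.

\emph{Step 2: the cost to the first sketch.}
Define
\[ \ell_x=\max\{\|v_x\|,s^{5/8}\},\quad\ell=\E_x\ell_x,\quad
   \kappa=\min\{1,\ell^2/s\}. \]
By~\eqref{eq:w}, $\ell\le\sqrt s+s^{5/8}$, so $\ell^2\le(1+o(1))\kappa s$. For fixed
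$x$, the event $v_x(S)\ge1-\eps$ has probability at most $\ell_x^2/(1-\eps)^2$. Let
$p_x$ be its probability given $X_1=x$, so that $\E_xp_x=1-\eps'$.
Apply~\eqref{eq:event} for each $x$. Using the concavity of $h$ and $\ln$, and the
bound $\ln\ell_x^{-2}\le\frac54\ln(1/s)$, we get
\begin{align}
I(X_1;S)&\ge\E_x[p_x\ln\ell_x^{-2}]+2\ln(1-\eps)-h(\eps')\notag\\
&\ge\ln\ell^{-2}-\tfrac54\eps'\ln(1/s)-o(1)\notag\\
&\ge\ln(1/s)+\ln(1/\kappa)-o(1).\label{eq:first}
\end{align}

\emph{Step 3: the cost to the second sketch.}
The vectors $u_x=v_x/\ell_x$ lie in the unit ball of $\mathcal H$. For every $z$,
\[ \E_x\ip{u_x,z}^2\le s^{-5/4}\,\E_x\ip{v_x,z}^2\le s^{1/4}\|z\|^2/n. \]
So~\eqref{eq:spread} holds with $\eta=s^{1/4}$. Let $\bar u=\E_xu_x$, let
$B=\E[\sum_ju_{Y_j}\mid S']\in\mathcal H$, and define the real random variable
\[ \Lambda=\E\Big[\sum_j\big(u_{Y_j}(S)-\bar u(S)\big)\Bigm|S,S'\Big]. \]
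Since $S$ is independent of $(Y,S')$, this is the function $B-n\bar u$ evaluated at
$S$. It follows that $\E\Lambda=0$ and
$\E\Lambda^2=\E\|B-n\bar u\|^2\le\E\|B\|^2$. Since $T$ is a function of $(S,S')$,
\[ \E[T\Lambda]=n\,\E_x\ip{w_x,u_x}=n\,\E_x\frac{\|v_x\|^2}{\ell_x}
   \ge n(\ell-s^{5/8}). \]
Cauchy--Schwarz gives $n^2(\ell-s^{5/8})^2\le ns\,\E\|B\|^2$, and so
$\E\|B\|^2\ge(\kappa-o(1))n$. Lemma~\ref{lem:excl} for $(Y,S')$ now yields
\begin{equation}\label{eq:second}
R\ge I(Y_1;S')+g(\kappa)-o(1).
\end{equation}

\emph{Step 4: adding the costs.}
By~\eqref{eq:first}, \eqref{eq:second} and Observation~\ref{obs:min},
\[ R+I(X_1;S)-I(Y_1;S')\ge\ln(\gamma/s)-o(1). \]
The same argument with the samples exchanged gives this inequality with the two
information terms exchanged. The average of the two inequalities is the claim.
\end{proof}

\subsection{The hard distribution}
It remains to meet the hypotheses of Lemma~\ref{lem:core}. One common element
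changes the inner product by $1$, which may be far less than $\sigma$. We therefore
include many elements that are each common with probability $1/2$. An accurate
estimator must respond correctly to nearly all of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $s_0=\sigma^2/\psi$, $m=\lfloor\psi\sqrt{s_0}\rfloor$ and $n=\psi-2m$. Draw
$2\psi$ independent uniform points of $[d]$, named $X_i,Y_i$ for $i\le n$ and
$W_j,W'_j,V_j,V'_j$ for $j\le m$. Draw also independent fair bits $\xi_j,\xi'_j$ for
$j\le m$.
\begin{itemize}
\item The set $a$ contains all $X_i$ and all $W_j$. For each $j$ it contains $W'_j$
if $\xi'_j=1$, and $V'_j$ otherwise.
\item The set $b$ contains all $Y_i$ and all $W'_j$. For each $j$ it contains $W_j$
if $\xi_j=1$, and $V_j$ otherwise.
\end{itemize}
Both sets have at most $\psi$ elements. Let $\hat t$ be the scheme's estimate, and put
\[ S=(a_s,|\xi'|),\quad S'=(b_s,|\xi|),\quad T=\hat t-|\xi|-|\xi'|. \]
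Let $\Omega$ consist of $W$, $W'$ and all the randomness of the scheme. Given
$\Omega$, the pairs $(X,S)$ and $(Y,S')$ are independent sketched samples, and $T$ is
a function of $(S,S')$. We define $w$ and $w'$ conditionally on $\Omega$.

The number $|\xi|+|\xi'|$ differs from $\ip{a,b}$ by at most the number of equal
pairs among the $2\psi$ points. That number has mean at most $2\psi^2/d\le2s_0$. By
pairwise independence, its second moment is at most $6s_0$. Hence
\[ \E T^2\le\tilde\sigma^2,\qquad
   \tilde\sigma:=\sigma+\sqrt{6s_0}=(1+o(1))\sigma. \]

Next modify the experiment. Draw one more fair bit $\xi_0$, and if $\xi_0=1$ put
$X_1$ in $b$ in place of $Y_1$. Let $T_*$ be the resulting estimate minus
$\xi_0+|\xi|+|\xi'|$. As before, $\E T_*^2\le\tilde\sigma^2$. Let
$\mathcal G=(\Omega,X,V',\xi')$, and for $0\le j\le m$ put
\[ \Delta_j=\E[T_*\mid\mathcal G,\xi_j=1]-\E[T_*\mid\mathcal G,\xi_j=0]. \]
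Given $\mathcal G$, the variables $2\xi_j-1$ are orthonormal. Bessel's inequality
gives $\sum_j\E\Delta_j^2\le4\tilde\sigma^2$. The triples $(X_1,Y_1,\xi_0)$ and
$(W_j,V_j,\xi_j)$ play identical roles, so all $\E\Delta_j^2$ are equal. Moreover,
$\Delta_0=w_{X_1}(S)-1$. Therefore
\[ \E(w_{X_1}(S)-1)^2\le D_0:=\frac{4\tilde\sigma^2}{m+1}=O(\sqrt{s_0}), \]
and the same holds for $w'$.

Let $\eps=\sqrt{D_0\ln(1/s_0)}$, which tends to zero. The variable
\[ \frac{T^2}{\tilde\sigma^2}
 +\eps\,\frac{(w_{X_1}(S)-1)^2+(w'_{Y_1}(S')-1)^2}{2D_0} \]
has mean at most $1+\eps$. Fix a value of $\Omega$ for which its conditional mean is
at most $1+\eps$. Lemma~\ref{lem:core} then applies with
$s=(1+\eps)\tilde\sigma^2/n=(1+o(1))s_0$ and $D=4D_0/\eps$. It gives
\[ N\ln2+\ln(m+1)\ge n\big(\ln(\gamma/s_0)-o(1)\big). \]
Since $n\ge\psi(1-2\sqrt{s_0})$ and $\sqrt{s_0}\ln(1/s_0)\to0$, the theorem follows.
\end{proof}

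\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
It suffices to treat a scheme that outputs a bit $\hat t$ indicating whether $a$ and
$b$ intersect. Repeat the last proof with $m=0$ and $s_0=\rho/\psi$. Both $T$ and
$T_*$ lie in $\{-1,0,1\}$. They vanish unless the scheme errs or two of the $2\psi$
points coincide. So their second moments are at most
$\tilde\sigma^2:=\rho(1+2/\psi)$. Now $D_0=4\tilde\sigma^2$, and
$D_0\ln(1/s_0)\to0$ because $\rho\ln\psi\to0$. The rest is unchanged.
\end{proof}

\section{Summary and open questions}
We determined the length of an optimal inner-product sketch for sparse binary data
to within $o(\psi)$ bits, both for mean square error $o(\psi)$ and for exact answers
with small failure probability. Compressed fingerprints exceed the optimum by about
$0.26$ bits per non-zero entry, and padding removes this excess. The results are
asymptotic, and we have not evaluated the sketch experimentally.

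Three questions are not settled here. The first is the exact optimal MSE at a fixed
number of bits per non-zero entry. The second is the linear term when only one
additive error and one failure probability are prescribed, outside the case of
Theorem~\ref{thm:exact}. The third is whether the constant $\gamma$ can be reached
by sketches that can be merged under unions, as $\bin$ can.

\appendices
\section{Proof of Lemma~\ref{lem:orth}}\label{app:orth}
We use decoupling and symmetrization, as in bounds on the cut norm of a random
submatrix~\cite{RV}. Let
\[ \Xi=\max_{\alpha\in[-1,1]^n}\sum_{i\ne j}\alpha_i\alpha_j\ip{\phi_i,\phi_j}. \]
Only the bound on $\E\Xi$ needs proof. For $J\subseteq[n]$, let
$\mathcal K_J=\{\sum_{i\in J}\alpha_i\phi_i:|\alpha_i|\le1\}$. A uniformly random
$J$ contains $i$ and omits $j\ne i$ with probability $1/4$. Hence
\[ \E\Xi\le4\max_J\,\E\max_{z\in\mathcal K_J}\sum_{j\notin J}|\ip{z,\phi_j}|. \]
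Fix $J$, condition on $(\phi_i)_{i\in J}$, apply~\eqref{eq:sym}, and take
expectations. Every $z\in\mathcal K_J$ has $\|z\|^2\le\sum_i\|\phi_i\|^2+\Xi$. So the
first term of~\eqref{eq:sym} contributes at most $n\sqrt{\theta(nr+\E\Xi)}$. The
second contributes
\[ 2\sum_{i\in J}\E\Big|\sum_{j\notin J}\epsilon_j\ip{\phi_i,\phi_j}\Big|
   \le2n\sqrt{n\theta r}. \]
Thus
\begin{align*}
\E\Xi&\le12\sqrt{n^3\theta r}+4n\sqrt{\theta\,\E\Xi}\\
     &\le12\sqrt{n^3\theta r}+8n^2\theta+\tfrac12\E\Xi,
\end{align*}
which gives the claim. \qed

\section{Proof of Lemma~\ref{lem:far}}\label{app:far}
We reveal the pairs $Z_j=(X_j,\beta_j)$ in order. The earlier marks can carry
information about $X_j$, so we first discard the indices at which they carry too
much.

\emph{Truncation.}
Let $\zeta_j$ be the value of $d\Pr[X_j=y\mid Z_{<j}]$ at $y=X_j$. Since the $X_j$
are independent,
\begin{align*}
\sum_j\E\ln\zeta_j&=\sum_jI(X_j;\beta_{<j}\mid X_{<j})\\
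&\le I(X;\beta)\le n\ln2.
\end{align*}
The negative part of $\ln\zeta_j$ is at most $1/\zeta_j$, and $\E[1/\zeta_j]\le1$.
Hence $\sum_j\E(\ln\zeta_j)^+\le2n$. Put $L=\eta^{-1/4}$ and
$\tilde\beta_j=\beta_j\one[\zeta_j\le L]$, which is a function of $Z_{\le j}$. Then
$\E|\beta-\tilde\beta|\le2n/\ln L=o(n)$. By~\eqref{eq:norm} and Cauchy--Schwarz,
\[ \E|\ip{U'_\alpha,U_{\beta-\tilde\beta}}|=o(n). \]
It remains to treat $\tilde\beta$. The random functions
\[ q_j(y)=d\Pr[X_j=y,\ \tilde\beta_j=1\mid Z_{<j}] \]
take values in $[0,L]$.

Let $c(x,y)=\ip{u_x,u_y}$ if $x,y$ are not adjacent, and $c(x,y)=0$ otherwise. For
each fixed $x$, define
\begin{align*}
A(x)&=\sum_j\E_y[q_j(y)c(x,y)],\\
\mathcal M(x)&=\sum_j\tilde\beta_jc(x,X_j)-A(x).
\end{align*}
Both are functions of $x$ and $Z$. The hypothesis on $\alpha$ and $\beta$ gives
\begin{equation}\label{eq:split}
\ip{U'_\alpha,U_{\tilde\beta}}
=\sum_i\alpha_i\mathcal M(X'_i)+\sum_i\alpha_iA(X'_i).
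\end{equation}

\emph{The martingale term.}
Fix $x$. The variable $\tilde\beta_jc(x,X_j)$ has absolute value at most $\delta$.
Given $Z_{<j}$, it has mean $\E_y[q_j(y)c(x,y)]$, and by~\eqref{eq:spread} its second
moment is at most $L\eta/n$. Use $e^y\le1+y+y^2$ for $|y|\le1$, one index at a time,
to get
\[ \E e^{\pm\mathcal M(x)/\delta}\le e^{L\eta/\delta^2}\le e. \]
Now apply~\eqref{eq:dv} to the law of $(X'_i,Z)$ and the product of its marginals.
This gives
\[ \E|\mathcal M(X'_i)|\le\delta\big(I(X'_i;Z)+\ln(2e)\big). \]
The $X'_i$ are independent, and $X'$ is independent of $X$ given $S$. So
\begin{align*}
\sum_iI(X'_i;Z)&\le I(X';Z)\\
&\le I(X';X)+n\ln2\le n(R+\ln2).
\end{align*}
The first sum in~\eqref{eq:split} thus has expected absolute value at most
$\delta n(R+3)=o(n)$.

\emph{The mean term.}
Let $Q=\E_y[\sum_jq_j(y)u_y]$. For a unit vector $z$, \eqref{eq:spread} gives
$|\ip{Q,z}|\le nL\sqrt{\eta/n}$. So $\|Q\|\le\eta^{1/4}\sqrt n$. The difference
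between $A(x)$ and $\ip{u_x,Q}$ comes from the points $y$ adjacent to $x$, and
\[ |A(x)-\ip{u_x,Q}|\le nL\,\E_y\frac{\ip{u_x,u_y}^2}\delta
   \le\frac{L\eta}\delta=\sqrt\eta. \]
The second sum in~\eqref{eq:split} therefore has absolute value at most
$\|U'_\alpha\|\eta^{1/4}\sqrt n+n\sqrt\eta$. By~\eqref{eq:norm}, its expectation is
$o(n)$. \qed

\section{Proof of Proposition~\ref{prop:fast}}\label{app:fast}
Take $K$ and $M$ as in the proof of Theorem~\ref{thm:main}(a), and let $k$ be a large
constant. Split $[M]$ into $G\le\psi/k+1$ intervals $J_i$ of length at most
$\lceil kM/\psi\rceil$. The encoder stores a private uniform tag from $[M^2]$, which
selects an independent supply of shared randomness for the lists below. It privately
extends $\pi(a)$ to a uniformly random $\psi$-set $P$, and $P$ to a uniformly random
$K$-set $F$. It stores $n_i=|P\cap J_i|$ and $K_i=|F\cap J_i|$, using $O(G\log k)$
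bits in expectation.

If $K_i\le k^2$, the encoder stores the position of the first superset of $P\cap J_i$
in a shared list of uniform $K_i$-subsets of $J_i$. This position is geometric with
known mean $\binom{|J_i|}{n_i}/\binom{K_i}{n_i}$. A Golomb code stores it in the
logarithm of that mean plus $O(1)$ expected bits. If $K_i>k^2$, the encoder stores
the rank of $P\cap J_i$ among the $n_i$-subsets of $J_i$, and shared randomness
extends this set to a uniform $K_i$-superset. Each interval takes expected time
$\tilde O((M/\psi)^{O_k(1)})$.

Given $\pi$, the union of the chosen sets has the same law as $F$. So two vectors
with distinct tags follow the ideal experiment, and we use lines 3 and 4 of
Algorithm~\ref{alg}. Equal tags add at most $\psi^2/M^2\le\lambda/\psi$ to the MSE.
By Lemma~\ref{lem:ideal} and the choice of $M$, the MSE is at most $\sigma^2$.

For the length, note that $\prod_i\binom{|J_i|}{n_i}\le\binom M\psi$. Given $F$, the
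set $P$ is a uniform $\psi$-subset of $F$, and the counts $n_i$ have total entropy
$O(G\log k)$. Hence
\[ \E\sum_i\log_2\binom{K_i}{n_i}\ge\log_2\binom K\psi-O(G\log k). \]
The intervals with $K_i>k^2$ forgo at most $\sum_i\E K_i^2/k^2=O(G)$ bits of this
saving. The expected length is therefore at most
$\log_2(1/p)+O(G\log k+\log M)$. Here $\log M=o(\psi)$, so a large enough $k$
proves the proposition. \qed

\end{document}
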